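# The worst-case price of positivity for differentially private observers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal $(\epsilon,\delta)$-differentially private observers for positive linear systems whose output must be *feasible*, that is, a trajectory of the plant under some nonnegative input. We assume that the full state is measured and that $0<\delta\le\epsilon\le1/16$. A projected observer is shown to be at least as accurate as the open-loop plant driven by the privacy noise. We prove a lower bound for all observers which matches this, apart from one direction per time step and a factor depending on the privacy and adjacency parameters. The lower bound is a worst case over input matrices, which may depend on the horizon $T$ and may act on three extra memoryless states.

We then find the exact order of growth of this worst-case mean squared error for every nonnegative state matrix of size at least two. For a power-bounded matrix, it is bounded if at most one eigenvalue, counted with multiplicity, lies on the unit circle, and is of order $T$ otherwise.

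Finally, we consider accumulators of fixed dimension at least three with binary inputs, synthetic inputs in $[0,1]$ and event-level privacy, and determine the worst-case error up to logarithmic factors. As a consequence, a causal private synthetic bit stream can be forced to have error of order $T^{1/3}$ on three linear statistics that can themselves be released with polylogarithmic error.

## I. Introduction

Traffic counts, hospital occupancies and case numbers are states of positive systems, and they are computed from personal data. Published estimates of such quantities are often passed to simulators and planning tools that assume the original model. These tools need more than nonnegative numbers: a cumulative count should not decrease, and a change in occupancy should be explained by nonnegative flows. It is therefore natural to ask how accurately one can publish, privately and in real time, a trajectory that the plant could have produced.

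Differential privacy [1] was brought to filtering by Le Ny and Pappas [2] and to observer design by Le Ny [3]. McGlinchey and Mason [4] combined it with the theory of positive observers [6]. They bounded the $l_2$ sensitivity of a Luenberger observer, asked how sensitivity and convergence trade off under positivity constraints, and left open the boundary case $\|A\|=1$. Their constraints apply to the observer before noise is added. Here we allow the plant a nonnegative input, impose positivity on the published trajectory itself, and optimise over all causal mechanisms.

For a single release, nonnegativity is known to cause bias [5]. Abowd et al. [7] showed that it can increase the error of individual queries by a factor depending on their number. Synthetic data under continual release is constructed in [8], [9], and a polynomial gap between batch and continual release is proved in [10] for certain nonlinear statistics. Our bounds concern a fixed number of linear statistics, each of which is easy to release on its own. The closest result in spirit is that of Rote [11]: a pursuer with bounded adversarial position errors falls behind an equally fast evader at rate $T^{1/3}$.

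Our main conclusion is that, in the worst case over input matrices, feedback cannot remove the privacy noise from a feasible trajectory, except along one direction at a time. The precise results are as follows.

- Theorem III.1 bounds the optimal error above and below in terms of the open-loop Gramians of $A$. The lower bound uses an input matrix depending on $T$ and three extra memoryless states. Example III.1 shows the same effect for $A=I_3$ with no extra states.
- Theorem IV.1 gives the exact order of growth of this worst-case error from the Jordan form of $A$. For power-bounded $A$, one undamped mode keeps the error bounded, while two force a root mean squared error of order $\sqrt T$.
- Theorem V.1 and Corollary V.1 show that polynomial growth also occurs under event-level privacy when the inputs have capacities.

The lower bounds use Rote's idea of a hidden sideways move, the orthogonal moves of Spencer's balancing games [12], and Assouad's method [17]. We join these by a martingale argument, so that the hard inputs never depend on the observer's output. The projection argument for the upper bounds is in the style of Blackwell [13].

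### A. Outline of paper

Section II formulates the problem and proves two lemmas. Section III contains the general upper and lower bounds. Section IV classifies the rates of growth, and Section V treats bounded inputs.

## II. Differential Privacy and Positive Systems

Inequalities between vectors or matrices are entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^\top Px$. A signal on $\{1,\dots,T\}$ is identified with the vector obtained by stacking its values.

Let $A\in\mathbb R_+^{n\times n}$ and $B\in\mathbb R_+^{n\times m}$. The plant is

$$x(k)=Ax(k-1)+Bu(k),\qquad y(k)=x(k),\qquad x(0)=0,\tag{1}$$

with unknown inputs $u(k)\ge0$, $1\le k\le T$.

**Definition II.1.** A *feasible observer* publishes

$$z(k)=Az(k-1)+Bv(k),\qquad z(0)=0,$$

where $v(k)\ge0$ is a measurable function of $y(1),\dots,y(k)$ and of a random seed independent of the input. Its *error* is

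$$\sup_u\frac1T\sum_{k=1}^T\mathbb E\|z(k)-x(k)\|^2.$$

The observer may be nonlinear and time-varying, with unlimited memory.

We use the adjacency relation of [3], [4]. Given $K>0$ and $0\le\alpha<1$, write $y\sim y'$ if, for some $k_0$,

$$y(k)=y'(k)\quad(k<k_0),\qquad \|y(k)-y'(k)\|\le K\alpha^{k-k_0}\quad(k\ge k_0).\tag{2}$$

An observer is *private* if its outputs $z,z'$ on adjacent signals satisfy

$$\mathbb P(z\in S)\le e^\epsilon\,\mathbb P(z'\in S)+\delta\tag{3}$$

for every measurable $S$. Our lower bounds need (3) only for trajectories of the plant. The observers we construct satisfy it for all adjacent signals. Throughout,

$$0<\delta\le\epsilon\le\frac1{16},\qquad j=\Big\lfloor\frac1{4\epsilon}\Big\rfloor\ge\max\Big\{4,\frac1{5\epsilon}\Big\},\qquad s=\frac{jK}2\ge\frac K{10\epsilon}.$$

Adjacent signals are within $l_2$ distance $K/\sqrt{1-\alpha^2}$. Let $q_\delta$ be the upper $\delta$-quantile of the standard normal law. By the Gaussian mechanism [2], $\tilde y=y+w$ is private if $w$ has independent $N(0,\sigma^2)$ entries, where

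$$\sigma=\frac{q_\delta+\sqrt{q_\delta^2+2\epsilon}}{2\epsilon}\cdot\frac K{\sqrt{1-\alpha^2}}.\tag{4}$$

Every function of $\tilde y$ is then private too.

**Problem II.1.** Let $E_T(A,B)$ be the infimum of the error over all private feasible observers for (1). Determine

$$E_T(A)=\sup\big\{E_T(A\oplus0_{3\times3},B):\ m\ge1,\ B\in\mathbb R_+^{(n+3)\times m}\big\}.$$

The three extra states act as flow meters: each records a weighted total of the current input. Setting their rows of $B$ to zero recovers (1).

The difficulty comes from requiring privacy, feasibility and causality together. Without privacy, take $z=x$. Without feasibility, the nonnegative causal estimate $\max\{\tilde y,0\}$ has error at most $n\sigma^2$. Without causality, projecting $\tilde y$ onto the convex cone of all trajectories also gives error at most $n\sigma^2$.

The first lemma is the only consequence of privacy needed for the lower bounds.

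**Lemma II.1.** Consider a private observer.

(a) If two signals are joined by a chain of at most $j$ adjacent pairs, the laws of the outputs are within total variation distance $1/2$.

(b) Suppose that $\operatorname{range}(AB)\subseteq\operatorname{range}(B)$. If two trajectories agree before time $k$ and are within distance $2s$ at time $k$, the laws of $(z(1),\dots,z(k))$ are within total variation distance $1/2$.

**Proof:** By (3), one adjacent pair contributes at most $1-e^{-\epsilon}+\delta\le2\epsilon$ to the total variation distance. This gives (a).

For (b), interpolate linearly between the two inputs at time $k$ in $j$ equal steps. Consecutive trajectories on $\{1,\dots,k\}$ then differ only at time $k$, by a vector $Ba$ of norm at most $K$. If $k<T$, choose $a'$ with $Ba'=-ABa$. Continue the two trajectories with the positive and negative parts of $a'$ as their respective inputs at time $k+1$, and with zero input afterwards. They now differ only at time $k$, so they are adjacent. By causality, the continuation does not affect the law of $(z(1),\dots,z(k))$. Adding the $j$ contributions proves (b). ∎

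If laws $P_+,P_-$ are within total variation distance $1/2$, their common part $P_+\wedge P_-$ has mass at least $1/2$. We shall combine this with the following inequality, valid for $f_\pm\ge0$:

$$\frac12\int f_+\,dP_++\frac12\int f_-\,dP_-\ \ge\ \frac12\int(f_++f_-)\,d(P_+\wedge P_-).\tag{5}$$

**Lemma II.2.** Let $\mathcal D$ be a closed convex subset of a finite-dimensional inner product space, and let $z$ be the point of $\mathcal D$ nearest to $x+w$. Then for every $p\in\mathcal D$,

$$\|z-x\|^2\le\|p-x\|^2+\|w\|^2.$$

**Proof:** Put $d=z-p$. The optimality condition $\langle x+w-z,p-z\rangle\le0$ gives $\langle z-x,d\rangle\le\langle w,d\rangle$. Hence

$$\|z-x\|^2-\|p-x\|^2=2\langle z-x,d\rangle-\|d\|^2\le2\langle w,d\rangle-\|d\|^2\le\|w\|^2.\qquad∎$$

## III. Error bounds for feasible observers

Define the Gramians $W_k=\sum_{i=0}^{k-1}(A^i)^\top A^i$, and set

$$G_T=\frac1T\sum_{k=1}^T\operatorname{tr}W_k,\qquad G_T^-=G_T-\frac1T\sum_{k=1}^{T-1}\|W_k\|.$$

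Thus $\sigma^2G_T$ is the mean squared response of the open-loop plant when white noise of variance $\sigma^2$ enters each state. The quantity $G_T^-$ omits the most amplified direction at every step but one.

**Theorem III.1.** For every $A\in\mathbb R_+^{n\times n}$ and $T\ge1$,

$$\frac{K^2}{800\,\epsilon^2}\,G_T^-\ \le\ E_T(A)\ \le\ \sigma^2(G_T+3).$$

The theorem follows from Propositions III.1 and III.2 below. In both proofs we write $P_k=W_{T+1-k}$, so that $P_T=I$ and $P_{k-1}=I+A^\top P_kA$.

### A. Bounding the error

**Proposition III.1.** For every plant (1), $E_T(A,B)\le\sigma^2G_T$.

**Proof:** Let $\tilde y=y+w$ be as in (4). Define $z(k)$ to be the point of the closed convex set $Az(k-1)+B\mathbb R_+^m$ nearest to $\tilde y(k)$ in the norm $\|\cdot\|_{P_k}$. This observer is private and feasible.

Put $e=z-x$. Lemma II.2, with $p=Az(k-1)+Bu(k)$, gives

$$\|e(k)\|_{P_k}^2\le\|Ae(k-1)\|_{P_k}^2+\|w(k)\|_{P_k}^2.$$

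The first term on the right is zero for $k=1$. For $k\ge2$ it equals $\|e(k-1)\|_{P_{k-1}}^2-\|e(k-1)\|^2$. Summing over $k$ yields

$$\sum_{k=1}^T\|e(k)\|^2\le\sum_{k=1}^T\|w(k)\|_{P_k}^2.$$

The right side has expectation $T\sigma^2G_T$. ∎

Replacing $A$ by $A\oplus0_{3\times3}$ adds $3$ to $G_T$, which proves the upper bound in Theorem III.1.

### B. Tightness of the bound

**Proposition III.2.** For every $A\ge0$ and $T\ge1$ there is a matrix $B\ge0$ with

$$E_T(A\oplus0_{3\times3},B)\ge\frac{s^2}8\,G_T^-.$$

**Proof:** In this proof $x,z$ denote the first $n$ states of the plant and of the observer. The error in the three extra states is denoted by $e'$. Define $M_k:\mathbb R^n\to\mathbb R^{nT}$ by

$$M_kd=(0,\dots,0,d,Ad,\dots,A^{T-k}d),$$

with $d$ in position $k$. Then $M_k^\top M_k=P_k$.

*Step 1: a martingale and a family of boxes.* Set $g_0=0\in\mathbb R^{nT}$ and $H_1=\mathbb R^n$. For $k\ge2$, given $g_{k-1}$, choose an $(n-1)$-dimensional subspace $H_k$ orthogonal to $M_k^\top g_{k-1}$.

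By the spectral theorem, $H_k$ has an orthonormal basis $(h_{ki})_i$ which is also orthogonal with respect to $P_k$. Draw fresh independent uniform signs $\xi_{ki}$, and put

$$g_k=g_{k-1}+\sum_i\xi_{ki}M_kh_{ki}.$$

Then $(g_k)$ is a martingale, and the vectors $g_{k-1}$ and $M_kh_{ki}$ are mutually orthogonal. The sum $\sum_i\|M_kh_{ki}\|^2$ equals $\operatorname{tr}P_1$ for $k=1$, and is at least $\operatorname{tr}P_k-\|P_k\|$ otherwise. Therefore

$$S:=\mathbb E\|g_T\|^2=\mathbb E\sum_{k,i}\|M_kh_{ki}\|^2\ge TG_T^-.\tag{6}$$

Each history of signs before a time $k\le T$ determines a box

$$\Big\{s\sqrt n\,\mathbf 1+s\sum_it_ih_{ki}:\ |t_i|\le1\Big\}\subset\mathbb R_+^n.$$

There are finitely many histories. Number their boxes $Q_1,\dots,Q_N$, and let $R$ bound the norms of all their points.

*Step 2: the plant and its input.* Let $\Lambda>0$ be a constant to be chosen. For each $a\in\{1,\dots,N\}$ and each vertex $b$ of $Q_a$, give $B$ the column

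$$(b,\ \Lambda,\ \Lambda a,\ \Lambda a^2)\in\mathbb R_+^{n+3}.$$

The box for time $1$ is $n$-dimensional, so $\operatorname{range}(B)$ contains $\mathbb R^n\oplus0$. Hence Lemma II.1(b) applies to $(A\oplus0_{3\times3},B)$.

At time $k$, let $Q_a$ be the box of the current history. The input puts unit weight on the column with label $a$ and vertex

$$b(k)=s\sqrt n\,\mathbf 1+s\sum_i\xi_{ki}h_{ki}.$$

This random input is independent of the observer's seed. Fix any private feasible observer with finite error.

*Step 3: the observer stays near the current box.* Let $\pi_{a'}\ge0$ be the total weight that $v(k)$ puts on columns with label $a'$. Pairing $e'(k)$ with $(1,0,0)$ and with $(a^2,-2a,1)$ gives

$$\Big|\sum_{a'}\pi_{a'}-1\Big|\le\frac{\|e'(k)\|}\Lambda,\qquad \sum_{a'\ne a}\pi_{a'}\le\sum_{a'}\pi_{a'}(a'-a)^2\le\frac{(N+1)^2\|e'(k)\|}\Lambda.$$

Put $\hat b(k)=z(k)-Az(k-1)$, and let $b^*(k)$ be the nearest point of $Q_a$. The vector $\hat b(k)$ is $\pi_a$ times a point of $Q_a$, plus a vector of norm at most $R\sum_{a'\ne a}\pi_{a'}$. Thus

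$$\|\hat b(k)-b^*(k)\|\le R\big(1+2(N+1)^2\big)\|e'(k)\|/\Lambda.$$

Since $g_k$ takes finitely many values, there is a constant $C$, independent of $\Lambda$ and of the observer, such that

$$\big|\langle g_k,M_k(\hat b(k)-b^*(k))\rangle\big|\le C\|e'(k)\|/\Lambda.\tag{7}$$

Choose $\Lambda=C\sqrt{T/S}$.

*Step 4: the loss at each step.* Let $t_{ki}\in[-1,1]$ be the coordinates of $b^*(k)$ in $Q_a$. By the orthogonality in Step 1,

$$\langle g_k,M_k(b(k)-b^*(k))\rangle=s\sum_i(1-\xi_{ki}t_{ki})\|M_kh_{ki}\|^2.\tag{8}$$

Condition on all signs up to time $k$ other than $\xi_{ki}$. The box is then fixed, and $t_{ki}$ is a function of $z(k-1)$ and $z(k)$. The two possible trajectories agree before time $k$ and are at distance $2s$ at time $k$. By Lemma II.1(b) and (5), with $f_\pm=1\mp t_{ki}$, the conditional expectation of $1-\xi_{ki}t_{ki}$ is at least $1/2$. Hence the sum of (8) over $k$ has expectation at least $sS/2$.

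*Step 5: the losses add up.* We have $x-z=\sum_kM_k(b(k)-\hat b(k))$. By causality, the $k$th term depends only on the seed and on the signs up to time $k$. The conditional expectation of $g_T$ given these is $g_k$. Therefore

$$\mathbb E\langle g_T,x-z\rangle=\sum_k\mathbb E\langle g_k,M_k(b(k)-\hat b(k))\rangle\ge\frac{sS}2-\frac C\Lambda\sum_k\mathbb E\|e'(k)\|,$$

where we used (7) and Step 4. The Cauchy–Schwarz inequality and the choice of $\Lambda$ give

$$\frac{sS}2\le\sqrt S\Big(\sqrt{\mathbb E\|x-z\|^2}+\sqrt{\mathbb E\|e'\|^2}\Big).$$

Thus $\mathbb E\|x-z\|^2+\mathbb E\|e'\|^2\ge s^2S/8$. Some fixed input does at least as badly as this average, and (6) completes the proof. ∎

The two bounds match whenever the largest eigenvalue of each $W_k$ is repeated, since then $G_T^-\ge G_T/2$. This holds if $A=A_0\oplus A_0$, as when two populations move through the same network. In that case Theorem III.1 determines $E_T(A)$ within a factor $O(\log(1/\delta)/(1-\alpha^2))$, uniformly in $A_0$, $n$ and $T$.

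The matrix $B$ in Proposition III.2 is large and badly scaled. The following example has no extra states, has $O(\sqrt T)$ inputs with columns of equal norm, and is driven by a simple random walk.

**Example III.1.** Use orthonormal coordinates $(x_0,x_\perp)\in\mathbb R\times\mathbb C$ on $\mathbb R^3$, with $x_0$ measured along $(1,1,1)/\sqrt3$. Let $B_m$ have the columns

$$b_p=(2,\ e^{2\pi\mathrm ip/m}),\qquad p\in\mathbb Z/m\mathbb Z.\tag{9}$$

In standard coordinates their entries are at least $2/\sqrt3-1>0$. We claim that for $m=\lceil8\sqrt T\rceil$,

$$\frac{s^2T}{89^2}\le E_T(I_3,B_m)\le\frac{3\sigma^2(T+1)}2.$$

The upper bound is Proposition III.1. For the lower bound, put $\eta=2\pi/m$, $\gamma=1-\cos\eta$ and $R=s/\eta$. Let $\theta_k$ be a symmetric random walk from $0$ with steps $\pm\eta$, and use the input with $B_mu(k)=R(2,e^{\mathrm i\theta_k})$.

The functional $f_\theta(x)=x_0/2-\operatorname{Re}(e^{-\mathrm i\theta}x_\perp)$ is nonnegative on $B_m\mathbb R_+^m$, and $f_{\theta_k}$ vanishes at $B_mu(k)$. For $e=z-x$, write

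$$F_k=\mathbb Ef_{\theta_k}(e(k)),\qquad \mu_k=\mathbb E\|e(k)\|,\qquad \bar\mu=\frac1T\sum_{k=1}^T\mu_k.$$

The $k$th step of the walk is independent of $(\theta_{k-1},e(k-1))$, so

$$F_k\ge F_{k-1}-\gamma\mu_{k-1}+\mathbb Ef_{\theta_k}(B_mv(k)).$$

For $d=B_mv(k)$ we have $(f_{\theta+\eta}+f_{\theta-\eta})(d)\ge\gamma d_0$ and $|d_0-2R|\le\|e(k)\|+\|e(k-1)\|$. Given the walk up to time $k-1$, the two possible states at time $k$ are at distance $2R\sin\eta\le2s$. Lemma II.1(b) and (5) therefore give

$$\mathbb Ef_{\theta_k}(B_mv(k))\ge\frac\gamma2(R-\mu_k-\mu_{k-1}).$$

Summing, we obtain $2\mu_k\ge F_k\ge\gamma(kR/2-2T\bar\mu)$. Averaging over $k$ gives $2\bar\mu\ge\gamma T(R/4-2\bar\mu)$. As $\gamma T\ge8T/m^2\ge8/81$, it follows that $\bar\mu\ge R/89\ge s\sqrt T/89$. The claim follows from Jensen's inequality.

## IV. Observer design and rates of growth

The direction omitted from $G_T^-$ is not an artefact of the proof. We first show that a different observer can keep the error in one dominant mode bounded. We then combine this with Theorem III.1.

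When the spectral radius $\rho=\rho(A)$ is at least $1$, let $\nu$ be the largest size of a complex Jordan block whose eigenvalue has modulus $\rho$. Call the blocks of size $\nu$ with an eigenvalue of modulus $\rho$ *dominant*.

### A. A single dominant block

**Proposition IV.1.** Suppose that $A\ge0$ has $\rho=1$ and exactly one dominant block. Then $E_T(A,B)\le CT^{2\nu-2}$, where $C$ is independent of $B$ and $T$.

**Proof:** As the dominant block is unique, its eigenvalue $\lambda$ is real. By the Jordan form, $\lambda^{-i}i^{1-\nu}A^i$ converges to a matrix of rank one. If $\lambda=-1$, this limit would be both nonnegative and nonpositive, so $\lambda=1$.

Let $\ell^\top$ be a unit vector spanning the row space of the limit. Then $\ell^\top A=\ell^\top$. The restriction $A_1$ of $A$ to $\ker\ell^\top$ has the same Jordan blocks as $A$, except that the dominant one is shorter by one. Consequently

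$$\sum_{i=0}^{T-1}\|A_1^i\|=O(T^{\nu-1}).\tag{10}$$

For $\nu=1$ this holds because $\rho(A_1)<1$. For $\nu\ge2$ it holds because $\|A_1^i\|=O((1+i)^{\nu-2})$.

We use truncated Laplace noise, as in [16]. Put $\Delta=\sqrt nK/(1-\alpha)$, and let the entries of $w$ be independent, with density $\varphi(t)$ proportional to $e^{-\epsilon|t|/\Delta}$ on $[-L,L]$, where $L\ge K$.

Adjacent signals $y,y'$ differ by at most $\Delta$ in the $l_1$ norm and by at most $K$ in each entry. On their common support, the densities of $y+w$ and $y'+w$ therefore have ratio at most $e^\epsilon$. The probability that $y+w$ lies outside the support of $y'+w$ is at most $\Delta\varphi(L-K)$. This is at most $\delta$ for a sufficiently large $L$, independent of $T$. Thus $\tilde y=y+w$ is private, and $\|w(k)\|\le r:=\sqrt nL$.

Put $\tilde y(0)=0$ and $r'=(1+\|A\|)r$. The compact convex set

$$\mathcal D_k=\{b\in B\mathbb R_+^m:\ \|b-\tilde y(k)+A\tilde y(k-1)\|\le r'\}$$

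contains $Bu(k)$. If $\ell^\top(z(k-1)-\tilde y(k-1))\ge0$, choose $Bv(k)$ to minimise $\ell^\top b$ over $\mathcal D_k$. Otherwise choose it to maximise $\ell^\top b$. Break ties by least norm. If $y$ is not a trajectory and $\mathcal D_k$ is empty, take $v(k)=0$.

Write $e=z-x$, $\beta=\ell^\top e$ and $d(k)=B(v(k)-u(k))$. Then $\|d(k)\|\le2r'$ and $\beta(k)=\beta(k-1)+\ell^\top d(k)$. If $|\beta(k-1)|>r$, the observer reads its sign correctly, and so $\beta(k-1)\,\ell^\top d(k)\le0$. By induction, $|\beta(k)|\le r+2r'$ for all $k$.

Finally, $f=e-\beta\ell$ lies in $\ker\ell^\top$ and satisfies

$$f(k)=A_1f(k-1)+\beta(k-1)(A\ell-\ell)+(I-\ell\ell^\top)d(k).$$

The last two terms are bounded and lie in $\ker\ell^\top$. By (10), $\|e(k)\|=O(T^{\nu-1})$ for all $k\le T$, uniformly in $B$. ∎

### B. Classifying the growth

We write $f\asymp g$ if the ratio lies between positive constants depending only on $A,K,\alpha,\epsilon,\delta$.

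**Theorem IV.1.** For every $A\in\mathbb R_+^{n\times n}$ with $n\ge2$,

$$E_T(A)\asymp\begin{cases}1&\text{if }\rho<1,\\ T^{2\nu-2}&\text{if }\rho=1\text{ and there is one dominant block},\\ T^{2\nu-1}&\text{if }\rho=1\text{ and there are at least two},\\ T^{2\nu-3}\rho^{2T}&\text{if }\rho>1.\end{cases}$$

**Proof:** We apply Theorem III.1. If $\rho<1$, then $G_T$ is bounded. Also $G_T^-\ge n-1$, because all eigenvalues of each $W_k$ are at least $1$.

If $\rho\ge1$, the Jordan form gives $\|A^i\|_F\asymp(1+i)^{\nu-1}\rho^i$. Moreover $G_T^-\ge T^{-1}\operatorname{tr}W_T$. For $\rho>1$, both $G_T$ and $T^{-1}\operatorname{tr}W_T$ are of order $T^{2\nu-3}\rho^{2T}$, which settles that case.

Now let $\rho=1$. Then $G_T\asymp T^{2\nu-1}$ and $T^{-1}\operatorname{tr}W_T\asymp T^{2\nu-2}$. If there is one dominant block, Proposition IV.1, applied to $A\oplus0_{3\times3}$, matches this lower bound.

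If there are at least two, the second singular value of $A^i$ is at least $c(1+i)^{\nu-1}$ for some $c>0$. Indeed, this holds for the Jordan form, and a fixed similarity changes singular values by bounded factors. Hence

$$\operatorname{tr}W_k-\|W_k\|\ge\sum_{i=0}^{k-1}\big(\|A^i\|_F^2-\|A^i\|^2\big)\ge c'k^{2\nu-1}$$

for some $c'>0$, and so $G_T^-\asymp T^{2\nu-1}$. ∎

In particular, suppose that the powers of $A$ are bounded, as in the boundary case $\|A\|=1$. Then $E_T(A)$ is bounded if $A$ has at most one eigenvalue of modulus one, counted with multiplicity, and $E_T(A)\asymp T$ otherwise. For an irreducible stochastic matrix, the error is bounded exactly when the matrix is primitive.

## V. Bounded inputs and event-level privacy

We now replace (2) by the usual adjacency of continual observation [14], [15]. The plant is the accumulator (1) with $A=I$ and $u(k)\in\{0,1\}^m$, and the columns of $B\ge0$ have norm at most $3$. The observer reads $u$ causally and must choose $v(k)\in[0,1]^m$. Equivalently, each channel splits a known unit flow into two nonnegative parts. Two inputs are adjacent if they differ in one entry at one time. Lemma II.1(a) holds unchanged.

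We use the binary tree mechanism [14], [15]. It applies to a stream in $\mathbb R^n$ for which adjacency changes one term by a vector of norm at most $3$. It releases the running sums causally and $(\epsilon,0)$-privately, with additive noise $w(k)$. Each $w(k)$ is a sum of $O(\log T)$ vectors from a fixed family of $O(T)$ Laplace vectors of scale $O(\sqrt n\log T/\epsilon)$. In particular,

$$\mathbb E\max_k\|w(k)\|^2\le\chi^2,\qquad \chi=C_n\epsilon^{-1}\log^3T.\tag{11}$$

Here and below, $C_n$ denotes constants depending only on $n$, and $c$ denotes positive absolute constants. Thus the running sums can be released with root mean squared error $\chi$ if feasibility is not required.

### A. Matching upper and lower bounds

**Lemma V.1.** Let $q,\tau\ge1$ and $r\ge2$ be integers with $4q\tau\le j$ and $2r^2\tau\le T$. Let $B=B_m$ be given by (9), with $m=8qr$. For every private observer as above, some input satisfies

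$$\frac1T\sum_{k=1}^T\mathbb E\|z(k)-x(k)\|\ge\frac{qr\tau}{200}.$$

**Proof:** Put $\phi_p=2\pi p/m$ and $\eta=2\pi q/m=\pi/(4r)$. Let $\theta_i$ be a symmetric random walk from $\pi/m$ with steps $\pm\eta$. Divide time into blocks of length $\tau$. Throughout block $i$, use the input $u^{\theta_i}$, where $u^\theta_p=1$ exactly when $\cos(\phi_p-\theta)>0$. For $v\in[0,1]^m$, define

$$L_\theta(Bv)=\operatorname{Re}\big(e^{-\mathrm i\theta}(Bu^\theta-Bv)_\perp\big)=\sum_p|\cos(\phi_p-\theta)|\,|u_p^\theta-v_p|\ge0.$$

Condition on the walk before block $i$, and write $\theta=\theta_{i-1}$. The vectors $u^{\theta+\eta}$ and $u^{\theta-\eta}$ differ in the $4q$ channels for which $\phi_p$ is within $\eta$ of $\theta\pm\pi/2$. At least $q$ of these have $\phi_p$ within $\eta/2$ of $\theta+\pi/2$. For each such channel, both cosines have modulus at least $\sin(\eta/2)\ge1/(4r)$. Therefore

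$$L_{\theta+\eta}(Bv)+L_{\theta-\eta}(Bv)\ge\frac q{4r}.$$

Up to the end of the block, the two inputs differ in at most $4q\tau\le j$ entries. By causality, Lemma II.1(a) and (5), the expected sum of $L_{\theta_i}(Bv(k))$ over a complete block is at least $q\tau/(16r)$.

Now consider a window $\{k+1,\dots,k+r^2\tau\}\subseteq\{1,\dots,T\}$. It meets blocks $i_0,\dots,i_1$ with $i_1-i_0\le r^2$, and it contains at least $r^2-1$ complete blocks. Put

$$g=(\cos\eta)^{i_0-i_1}e^{-\mathrm i\theta_{i_1}}.$$

Then $|g|\le(1-r^2\eta^2/2)^{-1}\le2$. For $i_0\le i\le i_1$, the conditional expectation of $g$, given the seed and $\theta_0,\dots,\theta_i$, is $(\cos\eta)^{i_0-i}e^{-\mathrm i\theta_i}$. The real factor here is at least $1$, and all losses are nonnegative. With $\mu_k=\mathbb E\|z(k)-x(k)\|$, it follows that

$$2(\mu_k+\mu_{k+r^2\tau})\ge\mathbb E\operatorname{Re}\Big(g\sum_{t=k+1}^{k+r^2\tau}(Bu(t)-Bv(t))_\perp\Big)\ge(r^2-1)\frac{q\tau}{16r}\ge\frac{3qr\tau}{64}.$$

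There are at least $T/2$ windows, and each $\mu_k$ occurs at most twice. Summing gives $T^{-1}\sum_k\mu_k\ge3qr\tau/512$. Some fixed input attains this average. ∎

**Theorem V.1.** Let $n\ge3$, $m\ge16$ and $T\ge1/\epsilon$. In the setting of this section, let $E^*$ be the supremum, over $B\in\mathbb R_+^{n\times m}$ with columns of norm at most $3$, of the infimal error of a private observer. Then

$$c\,\Phi\le\sqrt{E^*}\le C_n\,\Phi\log^3T,\qquad \Phi=\min\left\{\frac{\sqrt T}\epsilon,\ \Big(\frac{mT}{\epsilon^2}\Big)^{1/3},\ \frac m\epsilon\right\}.$$

**Proof:** For the lower bound, put $a=m/8\ge2$, $b=j/4\ge1$ and $d=T/2\ge8b$. Let $\tau$ be the point of $[1,b]$ nearest to $(b^2d/a^2)^{1/3}$, and set

$$q=b/\tau,\qquad r=\min\{a/q,\sqrt{d/\tau}\}.$$

Then $q\ge1$, $8qr\le m$, $4q\tau\le j$ and $2r^2\tau\le T$. Also $r\ge2$, since either $r=\sqrt{d/\tau}\ge\sqrt8$, or $\tau=b$ and $r=a$.

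The product $qr\tau=\min\{a\tau,b\sqrt{d/\tau}\}$ equals $b\sqrt d$, $(ab^2d)^{1/3}$ or $ab$, according as $(b^2d/a^2)^{1/3}$ lies below, in or above $[1,b]$. In each case it is at least $c\Phi$. Rounding $q,r,\tau$ down preserves the constraints and loses at most a factor of $8$. Now apply Lemma V.1, padding the matrix with zero rows and columns.

For the upper bound we give three observers. Let $\tilde x=x+w$ be as in (11), and let $\mathcal K=B[0,1]^m$. Every point of $\mathcal K$ has norm at most $3m$.

1. Let $z(k)$ be the point of $z(k-1)+\mathcal K$ nearest to $\tilde x(k)$. By Lemma II.2, $\mathbb E\|z(k)-x(k)\|^2\le k\chi^2$. This gives the first term of $\Phi$.

2. Take $v=0$ for the first $\tau$ steps. For $i\ge1$, let $z((i+1)\tau)$ be the point of $z(i\tau)+\tau\mathcal K$ nearest to $\tilde x(i\tau)$, and move there with constant $v$. Lemma II.2 and induction give $\mathbb E\|z((i+1)\tau)-x(i\tau)\|^2\le i\chi^2$. The root mean squared error at every time is therefore at most $\chi\sqrt{T/\tau}+3m\tau$. The second term of $\Phi$ is smaller than the first only if $\sqrt T>\epsilon m$. In that case, $\tau=\lceil(T/(\epsilon m)^2)^{1/3}\rceil$ gives the second term.

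3. Run a scalar counter for each channel $p$, with largest error $H_p$. This is private because an adjacent change affects one channel. Put $v_p(k)=1$ if the noisy count at time $k$ exceeds $\sum_{t<k}v_p(t)$, and $v_p(k)=0$ otherwise. Let $D(k)=\sum_{t\le k}(v_p(t)-u_p(t))$. In the first case $D(k-1)\le D(k)\le H_p+1$, and in the second $-H_p\le D(k)\le D(k-1)$. Hence $|D(k)|\le H_p+1$ for all $k$. The root mean squared error is at most $3m(\chi+1)$, which gives the third term. ∎

For $m\ge\sqrt T/\epsilon$, the lower bound is of order $\sqrt T/\epsilon$. This is also the error of adding independent noise to each increment, so feasibility removes the whole advantage of the tree mechanism.

### B. The single input case

With periodic dynamics, a single stream of bits is enough to produce polynomial error.

**Corollary V.1.** For every $T\ge8/\epsilon$ there is a positive system with a cyclic permutation as its state matrix, one input and three outputs $y$, with the following properties under event-level adjacency on $u\in\{0,1\}^T$.

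(a) The output can be released causally and privately with expected maximum error $O(\epsilon^{-1}\log^3T)$. A noncausal private synthetic bit stream achieves the same order.

(b) For every causal private synthetic stream $v\in[0,1]^T$, with resulting output $\hat y$, there are an input and a time $k$ such that

$$\mathbb E\|\hat y(k)-y(k)\|\ge c\,(T/\epsilon^2)^{1/3}.$$

**Proof:** Put $q=\lfloor j/4\rfloor$, $r=\lfloor(T/(16q))^{1/3}\rfloor\ge2$ and $m=8qr$. Take a ring of $m$ compartments whose contents advance by one place at each step. The input enters compartment $0$, and the output matrix is $B_m$. Thus

$$y(k)=\sum_{t\le k}b_{k-t}\,u(t).$$

By (9), $y(k)$ is a known rotation of the running sum $\sum_{t\le k}b_{-t}u(t)$. So (11) gives the first claim of (a). For the second, choose the bit stream whose output is nearest to the released signal in the maximum norm over time. This at most doubles the error.

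For (b), divide the first $2r^2m=16qr^3\le T$ steps into $2r^2$ rounds of length $m$. Assign the bit at time $t$ to channel $-t\bmod m$. At the end of each round, $y$ is the state of the accumulator with matrix $B_m$. A causal private synthetic stream therefore defines a private observer for that accumulator. Lemma V.1, with $\tau=1$ and horizon $2r^2$, gives expected error at least $qr/200\ge c(T/\epsilon^2)^{1/3}$ at the end of some round. ∎

## VI. Conclusions and future work

We have determined the order of growth of the worst-case error of causal, private, feasible observers for every nonnegative state matrix of size at least two. In this worst case, the privacy noise is amplified by the open-loop dynamics in all but one direction per step, whatever observer is used. Polynomial growth also occurs for three linear statistics under event-level privacy when the inputs have capacities.

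The hard plants depend on the horizon, and the general results assume that the full state is measured. Three questions remain.

- For a fixed pair $(A,B)$, what is the growth of $E_T(A,B)$ as $T\to\infty$?
- What replaces Theorem III.1 when only $y=Cx$ is measured?
- Is the exponent $1/3$ in Corollary V.1 the largest possible for a single bit stream and a fixed number of bounded weighted running sums?

## References

[1] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[2] J. Le Ny and G. J. Pappas. Differentially private filtering. *IEEE Trans. Automatic Control*, 59(2), 2014.

[3] J. Le Ny. Privacy-preserving nonlinear observer design using contraction analysis. *IEEE CDC*, 2015. arXiv:1507.02250.

[4] A. McGlinchey and O. Mason. Bounding the $l_2$ sensitivity for positive linear observers. *European Control Conference*, 2018. arXiv:2008.10944.

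[5] A. McGlinchey and O. Mason. Observations on the bias of nonnegative mechanisms for differential privacy. arXiv:2101.02957.

[6] H. M. Härdin and J. H. van Schuppen. Observers for linear positive systems. *Linear Algebra Appl.*, 425, 2007.

[7] J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. *NeurIPS*, 2021. arXiv:2110.13239.

[8] M. Bun, M. Gaboardi, M. Neunhoeffer and W. Zhang. Continual release of differentially private synthetic data from longitudinal data collections. arXiv:2306.07884.

[9] Y. He, R. Vershynin and Y. Zhu. Online differentially private synthetic data generation. arXiv:2402.08012.

[10] P. Jain, S. Raskhodnikova, S. Sivakumar and A. Smith. The price of differential privacy under continual observation. *ICML*, 2023.

[11] G. Rote. Pursuit-evasion with imprecise target location. *SODA*, 2003.

[12] J. Spencer. Balancing games. *J. Combinatorial Theory B*, 23, 1977.

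[13] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6, 1956.

[14] C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[15] T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. *ACM Trans. Information and System Security*, 14(3), 2011.

[16] Q. Geng, W. Ding, R. Guo and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*, 2020.

[17] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, Springer, 1997.
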